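\documentclass[11pt,a4paper]{report}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathbf{A}} \newcommand{\B}{\mathbf{B}} \newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}} \newcommand{\E}{\mathbf{E}} \newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}} \newcommand{\Hm}{\mathbf{H}} \newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}} \newcommand{\K}{\mathbf{K}} \newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}} \newcommand{\Rm}{\mathbf{R}} \newcommand{\Sm}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}} \newcommand{\U}{\mathbf{U}} \newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}} \newcommand{\X}{\mathbf{X}} \newcommand{\Z}{\mathbf{Z}}
\newcommand{\Gam}{\boldsymbol\Gamma} \newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Del}{\boldsymbol\Delta} \newcommand{\Ph}{\boldsymbol\Phi}
\newcommand{\Ps}{\boldsymbol\Psi}
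\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\lvreml}{\textsc{lvreml}}
\renewcommand\thesection{\arabic{section}}

\begin{document}

\chapter*{\centering A triangular factorization proof of the restricted maximum-likelihood solution for latent variance components}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering Abstract}

Hidden confounders in gene expression data can be modelled as random effects alongside known covariates. Malik and Michoel showed that this model has a closed-form restricted maximum-likelihood solution, whose latent variables are principal components of the data projected away from the known covariates. The standard proofs of the central step either classify the stationary points of the likelihood, or invoke von Neumann's trace inequality and its equality case. Here we give a self-contained proof that needs neither. One QR factorization bounds the restricted likelihood by that of a Gaussian model without a rank constraint, with a gap that is an explicit sum of squares, and the inequality $\log t\leq t-1$ completes the argument. The same sum of squares shows that the solution is unique and has minimal residual variance. We also show that the original hypothesis does not ensure that the estimated covariance of the random effects is positive semi-definite, and replace it by a condition that is necessary and sufficient.

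\section{Introduction}

Correlations between the samples of an expression study arise partly from measured factors, such as batch or genotype, and partly from unmeasured ones. Random effect models containing both were first fitted by numerical optimization \cite{fusi,buettner}. Malik and Michoel \cite{mm} found an analytic solution, called \lvreml. They showed that the latent variables may be taken orthogonal to the known covariates, and that the likelihood restricted to the orthogonal complement of these covariates is maximized by principal components. They then obtained the remaining covariance parameters in closed form, and proved that no other latent variables leave less residual variance.

The difficult step is the restricted maximization, which is the rank-constrained problem of probabilistic principal component analysis (PCA) \cite{anderson,tb}. Tipping and Bishop \cite{tb} solve it by finding all stationary points and comparing them. The shortest proofs known to us, including the one in \cite{mm}, use von Neumann's trace inequality to align the eigenvectors of the model with those of the data, and then optimize the eigenvalues. This approach goes back at least to Theobald \cite{theobald}. It has been applied to the precision matrix \cite{wqz} and recently extended to a large class of matrix divergences \cite{wang}. Its brevity depends on quoting the trace inequality, which is usually proved by means of doubly stochastic matrices \cite{coope}, or from Fan's maximum principle \cite{fan} and summation by parts. For uniqueness one also needs its equality case for matrices with repeated eigenvalues.

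Here we show that the eigenvectors need not be aligned. It is enough to move the latent variables into the dominant eigenspace of the data, in \emph{any} orientation, because within that space the covariance matrix can be estimated freely. Such a move is made by exchanging the order of two triangular factors, and its effect on the likelihood is computed in one line. This gives a short proof of all five theorems of \cite{mm}, one of which requires a correction to its hypothesis.

\section{Results}

\subsection{The restricted maximum-likelihood solution with known and latent covariates}
\label{sec:model}

In the model of \cite{mm}, the expression profiles of the genes across $n$ samples are independent, centred Gaussian vectors with covariance matrix
\begin{equation}\label{eq:model}
  \K=(\Z\;\,\X)\,\Ps\,(\Z\;\,\X)^T+\sigma^2\I,
  \qquad
  \Ps=\begin{pmatrix}\B&\D\\ \D^T&\A\end{pmatrix}.
\end{equation}
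The columns of $\Z\in\R^{n\times d}$ are linearly independent known covariates, and those of $\X\in\R^{n\times p}$ are latent variables. The covariance $\Ps$ of their effects is positive semi-definite, $\sigma^2>0$, and $q=n-d-p\geq1$. The sample covariance matrix $\C$ is assumed positive definite. Up to constants, the negative log-likelihood is
\begin{equation}\label{eq:L}
  \LL(\K\mid\C)=\log\det\K+\tr(\K^{-1}\C).
\end{equation}
We use this notation for positive definite matrices of any size, including positive scalars.

Let $(\U_1\;\,\U_2)$ be an orthogonal matrix such that $\Z=\U_1\Gam$ with $\Gam\in\R^{d\times d}$ invertible, and write $\C_{ij}=\U_i^T\C\U_j$ and $\K_{ij}=\U_i^T\K\U_j$. The \lvreml\ method has two stages. The first determines $\X$, $\A$ and $\sigma^2$ by minimizing the restricted criterion $\LL_2=\LL(\K_{22}\mid\C_{22})$, which does not involve $\B$ or $\D$. The second determines $\B$ and $\D$ by minimizing $\LL-\LL_2$, or equivalently $\LL$.

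Let $\lambda_1\geq\dots\geq\lambda_{n-d}$ be the eigenvalues of $\C_{22}$, let $\Lam=\diag(\lambda_1,\dots,\lambda_p)$, and let the columns of $\W_p$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$. The solutions of the two stages are
\begin{gather}
  \hat\X=\U_2\W_p,\qquad \hat\A=\Lam-\hat\sigma^2\I,\qquad
  \hat\sigma^2=\frac1q\sum_{j>p}\lambda_j,\label{eq:first}\\
  \hat\B=\Gam^{-1}(\C_{11}-\hat\sigma^2\I)\Gam^{-T},\qquad
  \hat\D=\Gam^{-1}\C_{12}\W_p.\label{eq:second}
\end{gather}
Taking $\Gam=\Gam_1\V^T$ from the singular value decomposition $\Z=\U_1\Gam_1\V^T$ gives the expressions in \cite{mm}. The complete statement, including orthogonality, uniqueness and minimal residual variance, is Theorem~\ref{thm:main} (Section~\ref{sec:full}).

\subsection{Exchanging two triangular factors removes the rank constraint}

In an eigenbasis of $\C_{22}$, write $\K_{22}^{-1}=\sigma^{-2}\I-\F\F^T$, where $\F$ has $p$ columns. Multiplying $\F$ on the right by an orthogonal matrix does not change $\K_{22}$, so we may take $\F$ lower triangular. Now replace $\F\F^T$ by the $p\times p$ matrix $\F^T\F$, padded with zeros. The determinant term of $\LL_2$ is unchanged, and the trace term decreases by
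\begin{equation}\label{eq:gap}
  \tr(\F^T\F\Lam)-\tr(\F\F^T\C_{22})=\sum_{i\geq j}(\lambda_j-\lambda_i)F_{ij}^2\geq0.
\end{equation}
The new covariance matrix consists of a $p\times p$ block and a multiple of the identity, on two \emph{fixed} subspaces. The best values of these are $\Lam$ and $\hat\sigma^2\I$, because a sample covariance matrix maximizes the Gaussian likelihood (Lemma~\ref{lem:gauss}). This is eq.~\eqref{eq:first}. Table~\ref{tab:compare} shows how the same two facts settle the other steps.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{.24\linewidth}p{.38\linewidth}p{.28\linewidth}}
\hline
Step & Proof in \cite{mm} & Present proof\\
\hline
Optimality of $\hat\X,\hat\A,\hat\sigma^2$ & Trace inequality, then minimization over $p+1$ variances & Eq.~\eqref{eq:gap} and Lemma~\ref{lem:gauss}\\
Uniqueness of $\hat\X$ & Equality case of the trace inequality & Each term of eq.~\eqref{eq:gap} is zero\\
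Optimality of $\hat\B,\hat\D$ & Singular value decompositions, trace inequality, differentiation & Lemma~\ref{lem:gauss}\\
Residual variance & Courant--Fischer theorem & Eq.~\eqref{eq:gap} with $\F^T\F=\I$\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. The trace inequality and the Courant--Fischer theorem are quoted in \cite{mm}. Everything in the last column is proved below.}
\label{tab:compare}
\end{table}

\subsection{The estimated effect covariance is positive semi-definite under a sharp condition}

Theorem~4 of \cite{mm} asserts that eq.~\eqref{eq:second} solves the second stage subject to $\Ps$ being positive semi-definite, provided $\lambda_{\min}(\C_{11})>\hat\sigma^2$. This hypothesis makes $\hat\B$ positive definite, but it does not control $\hat\D$, and the assertion fails in an example with three samples (Section~\ref{sec:example}). The correct condition is
\begin{equation}\label{eq:cond}
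  \lambda_{\min}\begin{pmatrix}\C_{11}&\C_{12}\W_p\\ \W_p^T\C_{21}&\Lam\end{pmatrix}\geq\hat\sigma^2 .
\end{equation}
It is necessary as well as sufficient, so we obtain the conclusion of that theorem in every case where it is true. If only $\K$ is required to be positive definite, then eq.~\eqref{eq:second} is optimal without any condition.

\section{Discussion}

The proof is simpler because it asks less of the comparison between model and data. The trace inequality identifies the best orientation of a matrix with any prescribed spectrum. We only need an orientation that is no worse than the given one and lies in the dominant eigenspace, and a QR factorization supplies it.

The individual devices are classical. Lemma~\ref{lem:gauss} and its proof are standard \cite{ao}. Bases adapted to a chain of eigenspaces appear in the proofs of extremal principles for eigenvalues \cite[Chapter~III]{bhatia}, and the case $\F^T\F=\I$ of eq.~\eqref{eq:gap} is Fan's principle \cite{fan}. Passing from $\F\F^T$ to $\F^T\F$ is a step of Rutishauser's LR algorithm in its Cholesky form \cite{rutishauser}, and monotonicity along the related Toda flows has been used to prove eigenvalue inequalities \cite{deift}. The low-rank form of the precision matrix is used in \cite{wqz}. From \cite{mm} we retain the reduction to $\C_{22}$, the block splitting of the likelihood, and the idea of treating $\hat\X$ as known in the second stage. Our contribution is to reduce probabilistic PCA to Lemma~\ref{lem:gauss} by a single exchange of factors, an argument we have not seen elsewhere.

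The correction to the hypothesis changes none of the \lvreml\ formulae, and the estimate of $\K$ is always positive definite. Condition~\eqref{eq:cond} matters when the estimate of $\Ps$ is itself to be read as a covariance matrix. When it fails, the constrained second stage is not solved by eq.~\eqref{eq:second}, and we do not give a formula for that case.

\section{Methods}

The proofs are in the Supplementary Methods below. Beyond elementary matrix algebra they use three facts: the spectral theorem for real symmetric matrices; the QR factorization, by which every real square matrix, singular or not, is an orthogonal matrix times an upper triangular one; and the inequality $\log t\leq t-1$ for $t>0$, which is strict unless $t=1$.

\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\chapter*{\centering Supplementary Methods}

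\section{Preliminary results}

The first lemma solves the Gaussian model without constraints.

\begin{lem}\label{lem:gauss}
  For positive definite $\M$ and $\Sm$ of equal size, $\LL(\M\mid\Sm)\geq\LL(\Sm\mid\Sm)$, with equality only if $\M=\Sm$.
\end{lem}
\begin{proof}
  The difference is $\sum_i(t_i-1-\log t_i)$, where the $t_i>0$ are the eigenvalues of $\M^{-1/2}\Sm\M^{-1/2}$. It is positive unless all $t_i=1$, that is, unless $\M=\Sm$.
\end{proof}

The second lemma is the exchange of factors.

\begin{lem}\label{lem:swap}
  Let $\Sm\in\R^{N\times N}$ be symmetric with eigenvalues $\lambda_1\geq\dots\geq\lambda_N$, and let $\Lam=\diag(\lambda_1,\dots,\lambda_p)$ with $p\leq N$. For every $\G\in\R^{N\times p}$ there is an orthogonal $\Rm\in\R^{p\times p}$ such that $\F=\G\Rm$ satisfies
  \[
    \tr(\F\F^T\Sm)\leq\tr(\F^T\F\Lam),
  \]
  with equality only if $\Sm\F=\F\Lam$.
\end{lem}
\begin{proof}
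  Let $w_1,\dots,w_N$ be corresponding orthonormal eigenvectors and $\W_p=(w_1,\dots,w_p)$. Take a QR factorization $\G^T\W_p=\Rm\T$. Then $\F^T\W_p=\T$ is upper triangular, so the $j$th column $f_j$ of $\F$ is orthogonal to $w_i$ for $i<j$. Hence
  \[
    \tr(\F^T\F\Lam)-\tr(\F\F^T\Sm)
    =\sum_{j=1}^p f_j^T(\lambda_j\I-\Sm)f_j
    =\sum_{j=1}^p\sum_{i=j}^N(\lambda_j-\lambda_i)(w_i^Tf_j)^2\geq0.
  \]
  If the sum is zero, then each $f_j$ has components only along eigenvectors with eigenvalue $\lambda_j$.
\end{proof}

\section{Solution when all covariates are known}

\begin{thm}\label{thm:known}
  Let $(\E\;\,\Q)\in\R^{n\times n}$ be orthogonal, where $\Q$ has $q\geq1$ columns. Among positive definite matrices $\K=\E\Ph\E^T+\sigma^2\I$ with $\Ph$ symmetric, $\LL(\K\mid\C)$ has the unique minimizer
  \[
    \sigma^2=s,\qquad \Ph=\E^T\C\E-s\I,\qquad\text{where } s=\tr(\Q^T\C\Q)/q .
  \]
\end{thm}
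\begin{proof}
  In the basis $(\E\;\,\Q)$, the matrix $\K$ is block diagonal with blocks $\Ph+\sigma^2\I$ and $\sigma^2\I$. Thus $\LL(\K\mid\C)=\LL(\Ph+\sigma^2\I\mid\E^T\C\E)+q\,\LL(\sigma^2\mid s)$, and Lemma~\ref{lem:gauss} applies to both terms.
\end{proof}

\section{Solution when all covariates are latent}

We call a diagonal matrix \emph{sorted} if its diagonal entries are non-negative and non-increasing.

\begin{thm}\label{thm:latent}
  In the notation of Lemma~\ref{lem:swap} and its proof, let $\Sm$ be positive definite, $q=N-p\geq1$ and $\hat\sigma^2=\frac1q\sum_{j>p}\lambda_j$. Among matrices $\K=\X\A\X^T+\sigma^2\I$ with $\X\in\R^{N\times p}$, $\X^T\X=\I$, $\A$ sorted and $\sigma^2>0$, the function $\LL(\K\mid\Sm)$ is minimized by
  \[
    \X=\W_p,\qquad \A=\Lam-\hat\sigma^2\I,\qquad \sigma^2=\hat\sigma^2 .
  \]
  If $\lambda_p>\lambda_N$, the minimizer is unique up to the choice of the eigenvectors $\W_p$.
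\end{thm}
\begin{proof}
  Put $\M=\A+\sigma^2\I$. Since $\K\X=\X\M$, and $\K$ acts as $\sigma^2$ on vectors orthogonal to $\X$,
  \[
    \det\K=\sigma^{2q}\det\M,\qquad \K^{-1}=\sigma^{-2}\I-\G\G^T,
  \]
  where $\G=\X\Del$ and $\Del=(\sigma^{-2}\I-\M^{-1})^{1/2}$. Take $\F=\G\Rm$ from Lemma~\ref{lem:swap} and put $\tilde\M=\Rm^T\M\Rm$. Then $\F\F^T=\G\G^T$ and $\F^T\F=\sigma^{-2}\I-\tilde\M^{-1}$, so that
  \[
    \tr(\K^{-1}\Sm)\;\geq\;\sigma^{-2}\tr\Sm-\tr(\F^T\F\Lam)\;=\;\tr(\tilde\M^{-1}\Lam)+q\,\hat\sigma^2/\sigma^2 .
  \]
  Adding $\log\det\K=\log\det\tilde\M+q\log\sigma^2$ and using Lemma~\ref{lem:gauss} gives
  \begin{equation}\label{eq:chain}
    \LL(\K\mid\Sm)\;\geq\;\LL(\tilde\M\mid\Lam)+q\,\LL(\sigma^2\mid\hat\sigma^2)
    \;\geq\;\LL(\Lam\mid\Lam)+q\,\LL(\hat\sigma^2\mid\hat\sigma^2).
  \end{equation}
  The stated parameters attain this bound, and they are admissible because $\lambda_p\geq\hat\sigma^2$.

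  Equality in \eqref{eq:chain} forces $\sigma^2=\hat\sigma^2$, $\Rm^T\M\Rm=\Lam$ and $\Sm\F=\F\Lam$. The matrices $\M$ and $\Lam$ are then similar and sorted, hence equal, and $\Sm\G=\G\Rm\Lam\Rm^T=\G\Lam$. If $\lambda_p>\lambda_N$, then $\lambda_p>\hat\sigma^2$ and the diagonal matrix $\Del$ is invertible. Cancelling it leaves $\Sm\X=\X\Lam$.
\end{proof}

\section{Solution with both known and latent covariates}
\label{sec:full}

We return to the notation of Section~\ref{sec:model}, and call $\X$ \emph{normalized} if $\X^T\X=\I$ and $\X^T\Z=0$. Equivalently, $\X=\U_2\tilde\X$ with $\tilde\X^T\tilde\X=\I$.

\begin{thm}\label{thm:main}
  Let $\C$ be positive definite, let $\Z$ have rank $d$, and let $q=n-d-p\geq1$.
  \begin{enumerate}
  \item[(a)] Every matrix $\K$ of model \eqref{eq:model} has a representation in that model with the same $\sigma^2$, with $\X$ normalized and with $\A$ sorted.
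  \item[(b)] Among such parameters, $\LL_2$ is minimized by eq.~\eqref{eq:first}. If $\lambda_p>\lambda_{n-d}$, the minimizing $(\X,\A,\sigma^2)$ is unique up to the choice of the eigenvectors $\W_p$.
  \item[(c)] Fix any normalized $\X$, and put $\E=(\U_1\;\,\X)$ and $\J=\diag(\Gam,\I)$. Among all symmetric $\Ps$ and all $\sigma^2$ for which $\K$ is positive definite, $\LL$ has the unique minimizer
  \begin{equation}\label{eq:profile}
    \sigma^2(\X)=\frac{\tr\C_{22}-\tr(\X^T\C\X)}{q},\qquad
    \Ps(\X)=\J^{-1}\bigl(\E^T\C\E-\sigma^2(\X)\I\bigr)\J^{-T}.
  \end{equation}
  \item[(d)] Fix $\hat\X$, $\hat\A$ and $\hat\sigma^2$. Among all symmetric $\B$ and all $\D$ for which $\K$ is positive definite, $\LL$ has the unique minimizer \eqref{eq:second}. This is also the unique minimizer subject to $\Ps$ being positive semi-definite if and only if condition \eqref{eq:cond} holds.
  \item[(e)] Every normalized $\X$ satisfies $\sigma^2(\X)\geq\sigma^2(\hat\X)=\hat\sigma^2$.
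  \end{enumerate}
\end{thm}
\begin{proof}
  (a) As $p\leq n-d$, there is a normalized $\X'\in\R^{n\times p}$ whose column space contains that of $\U_2\U_2^T\X$. Then $(\Z\;\,\X)=(\Z\;\,\X')\Hm$ for some $\Hm$, and the pair $(\X',\Hm\Ps\Hm^T)$ gives the same $\K$. The matrix $\Hm\Ps\Hm^T$ is positive semi-definite, and an orthogonal change of the columns of $\X'$ makes its lower right block diagonal and sorted.

  (b) We have $\K_{22}=\tilde\X\A\tilde\X^T+\sigma^2\I$, so this is Theorem~\ref{thm:latent} with $\Sm=\C_{22}$.

  (c) We have $(\Z\;\,\X)=\E\J$ with $\J$ invertible, so this is Theorem~\ref{thm:known} with $\Ph=\J\Ps\J^T$ and $qs=\tr\C-\tr(\E^T\C\E)=\tr\C_{22}-\tr(\X^T\C\X)$.

  (d) For $\X=\hat\X$, the matrix $\E^T\C\E$ is the one in \eqref{eq:cond}. Hence $\sigma^2(\hat\X)=\hat\sigma^2$, and the blocks of $\Ps(\hat\X)$ are $\hat\B$, $\hat\D$ and $\hat\A$. The minimizer in (c) thus already has the prescribed $\A$ and $\sigma^2$, and it remains the unique minimizer when these are fixed. It solves the constrained problem exactly when it satisfies the constraint, which by \eqref{eq:profile} is condition \eqref{eq:cond}.

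  (e) Apply Lemma~\ref{lem:swap} with $\Sm=\C_{22}$ and $\G=\tilde\X$. Here $\F^T\F=\I$, so $\tr(\X^T\C\X)=\tr(\F\F^T\C_{22})\leq\tr\Lam=\tr(\hat\X^T\C\hat\X)$.
\end{proof}

Parts (a) to (e) correspond, in order, to Lemmas~5--6, Theorem~3, Proposition~1, Theorem~4 and Theorem~5 of \cite{mm}. Theorems~1 and~2 of that paper are the cases $p=0$ and $d=0$, with empty blocks omitted. Their Theorem~2 also admits $p=n$. In that case $\sigma^2$ is not identifiable, and Lemma~\ref{lem:gauss} gives $\hat\K=\C$ directly.

\section{A counterexample under the original hypothesis}
\label{sec:example}

Take $n=3$, $d=p=1$, and
\[
  \Z=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
  \C=\begin{pmatrix}3&2&0\\2&3&0\\0&0&2\end{pmatrix}.
\]
The eigenvalues of $\C$ are $5$, $2$ and $1$, and $\C_{22}=\diag(3,2)$. The first stage gives $\hat\X=(0,1,0)^T$, $\hat\A=1$ and $\hat\sigma^2=2$. Since $\C_{11}=3>\hat\sigma^2$, the hypothesis of \cite[Theorem~4]{mm} holds. However, eq.~\eqref{eq:second} gives $\hat\B=1$ and $\hat\D=2$, so that $\hat\B-\hat\D\hat\A^{-1}\hat\D^T=-3$. This violates the constraint of that theorem that $\B-\D\hat\A^{-1}\D^T$, or equivalently $\Ps$, be positive semi-definite.

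\end{document}
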